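\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\AV}{\mathrm{AV}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\Haar}{\mathrm{Haar}}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\tr}{tr}

\title{Sharp bounds on negative transfer for multi-task kernel ridge oracles with few eigenbases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider kernel ridge regression with $p$ tasks, a common fixed design, an invertible kernel matrix and white Gaussian noise. Solnon showed that the oracle which penalizes the mean and the variance of the tasks gains a power of $p$ over the single-task oracle when the tasks agree, and can lose a power of $p$ because of one outlier. He asked for better sets of regularization matrices. We determine how good such a set can be when a limited number of orthonormal bases diagonalize its elements.

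If a jointly diagonalizable set never loses more than a factor $L$ to the single-task oracle, it never gains more than $2^{L-1}$ on identical tasks. With $N$ bases, we compare the oracle to a benchmark that pays separately for a common function and for each task's offset. The best worst-case ratio is $\ell+O(\log 2\ell)$, where $\ell=\log_2(2+p/\log_2(2N))$. When the kernel eigenvalues decay as $i^{-2\beta}$ and the signal coefficients as $i^{-\delta}$, with $2\le2\delta<4\beta+1$, the best large-sample ratio is of order $\min(\delta,\ell)$. It is equivalent to $2\delta/\ln2$ when $1\ll\delta\ll\ell$, and a single Haar basis across the tasks attains this value.
\end{abstract}

\tableofcontents

\section{Introduction}

Pooling related regression problems is useful when each of them has few observations. It is also a bet, since a task that differs from the others can spoil the estimation of all of them. This effect is called negative transfer. One would like a multi-task procedure to keep the benefit of pooling while staying close to the single-task procedure in the worst case. We study whether these two aims are compatible in kernel ridge regression.

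\medskip

Multivariate ridge regression goes back to Brown and Zidek \cite{BZ}, and its kernel version to Evgeniou, Micchelli and Pontil \cite{EMP}. The estimator depends on a $p\times p$ matrix $M$, which is chosen in a set $\M$. The smallest risk over $\M$ is the oracle risk. Solnon, Arlot and Bach \cite{SAB} proved oracle inequalities for a data-driven choice of $M$ in two cases: $\M$ is finite, or its elements are diagonal in one orthonormal basis. In the second case the problem splits into $p$ scalar ridge regressions.

Solnon \cite{Sol} computed the oracle risk of the set that penalizes the mean and the variance of the tasks, for signals whose coefficients decay as $i^{-\delta}$ with $\delta>1$. This oracle beats the single-task one by a factor of order $p^{1-1/(2\delta)}$ on identical tasks. With one outlier it can be worse by a factor of order $p^{1/(2\delta)}$, as the formula of his Section~6.2 shows. He observes that his analysis applies to every jointly diagonalizable set, attributes the failure to the choice of $\M$, and lists the search for a good set among his open problems.

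\medskip

Later work on outlier tasks has mostly changed the penalty. Duan and Wang \cite{DW} and Kim \cite{Kim} use unsquared norms of the deviations from a center, and obtain rates that adapt to the similarity of the tasks in parametric models. Tian, Li and Avella Medina \cite{TLA} prove that large classes of penalties give a suboptimal error on the clean tasks under adversarial contamination. Hanneke and Kpotufe \cite{HK} give limits to adaptation in multi-task classification. These results do not address the choice of the set $\M$.

The closest mathematical antecedent of our work is a theorem of Cheon and Shader \cite{CS}: an orthogonal matrix of size $p$ with a row free of zeros has at least about $p\log_2p$ nonzero entries, and Haar matrices are extremal. This explains the logarithm for one basis that contains the constant vector, when the signals may be arbitrarily large. We need more than a count of zeros. For signals with a prescribed decay, a tiny entry costs almost nothing, and with several bases the oracle chooses its basis after seeing the signal. Our proofs also use the random sign argument by which Hansel \cite{Han} bounded coverings of complete graphs by bipartite graphs.

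\medskip

We first define the oracles and a benchmark suited to a cluster with outliers (Section~\ref{sec.model}). We then find the trade-off between gain and loss for one eigenbasis (Section~\ref{sec.one}), and the best ratio to the benchmark for $N$ eigenbases (Section~\ref{sec.N}). Both results hold for every sample size and every invertible kernel matrix. Our main result treats the polynomial decay assumptions of \cite{Sol}, as the sample size grows (Section~\ref{sec.smooth}). One Haar basis then replaces the loss $p^{1/(2\delta)}$ by at most $2\delta/\ln2+3$, and for large $\delta$ no collection of $e^{o(p)}$ bases improves the leading term as $p\to\infty$. We finally return to the two settings of \cite{Sol} (Section~\ref{sec.comp}) and give a data-driven version for known noise variance (Section~\ref{sec.est}).

\medskip

\noindent The following notation is used below.
\begin{itemize}
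\item There are $p\ge2$ tasks, each with $n$ observations, and $[p]=\{1,\dots,p\}$.
\item $\one_S\in\R^p$ is the indicator vector of $S\subset[p]$, and $\one=\one_{[p]}$.
\item $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $a\wedge b=\min(a,b)$.
\item A \emph{basis} $U=(u_1,\dots,u_p)$ is always an orthonormal basis of $\R^p$. We identify it with the matrix whose rows are the $u_k$, and we write $\alpha_k=\langle u_k,\one\rangle$.
\item For an integer $N\ge1$,
\[
\ell=\log_2\Big(2+\frac{p}{\log_2(2N)}\Big).
\]
\end{itemize}

\section{Multi-task ridge oracles and their eigenbases}\label{sec.model}

\subsection{Model and decomposition of the risk}

The tasks share a fixed design, whose kernel matrix $K$ has eigenvalues $\gamma_1,\dots,\gamma_n>0$. All vectors of $\R^n$ are written in an orthonormal eigenbasis of $K$. We observe an $n\times p$ matrix $Y$ with mean $F=(f^1,\dots,f^p)$ and independent Gaussian entries of variance $\sigma^2>0$. The risk of $\widehat F$ is $\E\|\widehat F-F\|_F^2$. This is $np$ times the risk of \cite{Sol}, which does not affect ratios.

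The smoother $K(K+n\lambda I_n)^{-1}$, applied to a single task with mean $h$, has squared bias and variance
\[
b(h,\lambda)=\sum_{i=1}^n\Big(\frac{n\lambda}{\gamma_i+n\lambda}\Big)^2h_i^2,
\qquad
v(\lambda)=\sigma^2\sum_{i=1}^n\Big(\frac{\gamma_i}{\gamma_i+n\lambda}\Big)^2 .
\]
We extend both to $\lambda\in[0,\infty]$ by continuity, and set $r(h)=\min_\lambda\{b(h,\lambda)+v(\lambda)\}$. The function $r$ is nondecreasing in each $|h_i|$, vanishes only at $0$, and satisfies
\begin{equation}\label{eq.r}
(1\wedge t^2)\,r(h)\le r(th)\le n\sigma^2,
\qquad
\lim_{t\to\infty}r(th)=n\sigma^2\quad(h\ne0).
\end{equation}
The limit holds because the minimizing $\lambda$ tends to $0$.

For $M=p^{-1}\sum_k\lambda_ku_ku_k^\top$ positive definite, the multi-task ridge estimator applies the smoother with parameter $\lambda_k$ to $Yu_k$, for each $k$ \cite[Section~3]{Sol}. Its risk is $\sum_k\{b(Fu_k,\lambda_k)+v(\lambda_k)\}$. We denote by $\risk_\M(F)$ the infimum of this risk over $M\in\M$. For the set $\M(U)$ of all positive definite matrices that are diagonal in $U$, the oracle risk is
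\[
\risk_U(F)=\sum_{k=1}^pr(Fu_k).
\]
The canonical basis gives the single-task oracle $\risk_\ST(F)=\sum_jr(f^j)$. With $\bar f=F\one/p$, the mean-variance oracle of \cite{Sol} is
\[
\risk_\AV(F)=r(\sqrt p\,\bar f)+\min_\mu\Big\{\sum_{j=1}^pb(f^j-\bar f,\mu)+(p-1)v(\mu)\Big\}.
\]

\begin{definition}
A set $\M$ \emph{has $N$ eigenbases} if $\M\subset\M(U_1)\cup\dots\cup\M(U_N)$ for some bases $U_1,\dots,U_N$.
\end{definition}

Jointly diagonalizable sets correspond to $N=1$, and every set of $N$ matrices has $N$ eigenbases. We always have $\risk_\M\ge\min_l\risk_{U_l}$, with equality when $\M$ is the whole union.

\subsection{A benchmark for a cluster with outliers}

As in \cite{EP}, write $f^j=g+d^j$, where $g$ is a common function and $D=(d^1,\dots,d^p)$ contains the offsets. We define
\[
\risk_\add(g,D)=r(\sqrt p\,g)+\sum_{j=1}^pr(d^j).
\]
The first term is the oracle risk of $p$ identical tasks that are fully pooled. Each offset is then charged its own single-task oracle risk, so that a task equal to $g$ costs nothing more. Our upper bounds hold for every decomposition in the class considered. Two choices are of particular interest:
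\begin{equation}\label{eq.bench}
\risk_\add(0,F)=\risk_\ST(F),
\qquad
\risk_\add(\bar f,F-\bar f\one^\top)\le\frac{p}{p-1}\,\risk_\AV(F).
\end{equation}

\subsection{Haar bases across the tasks}

Split a nonempty set $Z\subset[p]$ into two parts whose sizes differ by at most one, and repeat inside each part until only singletons remain. To a split into $Z'$ and $Z''$, associate the unit vector proportional to $\one_{Z'}/|Z'|-\one_{Z''}/|Z''|$. These \emph{Haar contrasts} \cite{GS} form an orthonormal basis of the vectors with support in $Z$ and sum zero. They are arranged in $\lceil\log_2|Z|\rceil$ levels, numbered from $0$. Level $l$ contains at most $2^l$ contrasts, and their supports are disjoint.

The contrasts of $[p]$ together with $\one/\sqrt p$ form the \emph{Haar basis}, whose oracle risk is denoted by $\risk_\Haar$. The next lemma shows that a change of basis need only cost variance.

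\begin{lemma}\label{lem.bias}
Let $U$ be a basis, and suppose that $\mu_k\le\lambda_j$ whenever $u_k(j)\ne0$. Then, for every $D$,
\[
\sum_kb(Du_k,\mu_k)\le\sum_jb(d^j,\lambda_j).
\]
\end{lemma}

\begin{proof}
Fix $i$, let $y$ be the $i$th row of $D$ and put $\phi(\lambda)=(n\lambda)^2/(\gamma_i+n\lambda)^2$. If $\phi(\mu_k)>s$, then $u_k$ is supported on $\{j:\phi(\lambda_j)>s\}$. Bessel's inequality gives
\[
\sum_{k:\,\phi(\mu_k)>s}\langle u_k,y\rangle^2\le\sum_{j:\,\phi(\lambda_j)>s}y_j^2 .
\]
Integrate over $s\in[0,1]$ and sum over $i$.
\end{proof}

\section{Gain and loss of a jointly diagonalizable set}\label{sec.one}

We measure the benefit of pooling and the negative transfer by
\[
\Gain(\M)=\sup_{g\ne0}\frac{\risk_\ST(g\one^\top)}{\risk_\M(g\one^\top)},
\qquad
\Loss(\M)=\sup_{F\ne0}\frac{\risk_\M(F)}{\risk_\ST(F)} .
\]
They are linked through two analogues of Kraft's inequality. For a basis $U$ and $T\subset[p]$, let $\nu_j(T)$ be the number of indices $k\notin T$ with $u_k(j)\ne0$, and let $\nu_j=\nu_j(\emptyset)$.

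\begin{property}\label{prop.kraft}
Every basis satisfies
\begin{equation}\label{eq.kraft1}
\sum_{j=1}^p2^{1-\nu_j}\le\sum_{k=1}^p(1\wedge\alpha_k^2).
\end{equation}
Moreover, if $T$ contains every $k$ with $\alpha_k\ne0$, then
\begin{equation}\label{eq.kraft2}
\sum_{j=1}^p2^{-\nu_j(T)}\le|T|.
\end{equation}
\end{property}

\begin{proof}
See Appendix~\ref{app.kraft}.
\end{proof}

\begin{theorem}\label{thm.one}
For every $n$ and every invertible $K$, a jointly diagonalizable set satisfies
\[
\Gain(\M)\le2^{\Loss(\M)-1}.
\]
For every integer $L\ge1$, some jointly diagonalizable set has $\Loss(\M)\le L$ and $\Gain(\M)\ge p/\lceil p\,2^{1-L}\rceil$. The bound is therefore attained whenever $2^{L-1}$ divides $p$.
\end{theorem}

\begin{proof}
Enlarging $\M$ increases its gain and decreases its loss, so we may take $\M=\M(U)$. Let $\lambda_j$ attain $r(f^j)$ and put $\mu_k=\min\{\lambda_j:u_k(j)\ne0\}$. Then $\sum_kv(\mu_k)\le\sum_j\nu_jv(\lambda_j)$, and Lemma~\ref{lem.bias} gives $\risk_U(F)\le\sum_j\nu_jr(f^j)$. If only task $j$ is nonzero and its amplitude tends to infinity, then $\risk_U/\risk_\ST\to\nu_j$ by \eqref{eq.r}. Hence $\Loss(\M)=\max_j\nu_j$.

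For identical tasks, \eqref{eq.r} and \eqref{eq.kraft1} give
\[
\risk_U(g\one^\top)=\sum_kr(\alpha_kg)\ge r(g)\sum_j2^{1-\nu_j}\ge2^{1-\Loss(\M)}\,\risk_\ST(g\one^\top).
\]

For the second claim, divide the tasks into $\lceil p\,2^{1-L}\rceil$ blocks of size at most $2^{L-1}$, and use a Haar basis in each block. Then $\nu_j\le L$, and one $\alpha_k$ per block is nonzero. Let the amplitude of $g$ tend to infinity and apply \eqref{eq.r}.
\end{proof}

\begin{rem}
The bound on the gain holds for every $g$, however smooth. A jointly diagonalizable set that reaches the gain $p^{1-1/(2\delta)}$ on a single signal $g\one^\top$ thus loses a factor at least $1+(1-\frac1{2\delta})\log_2p$ on some other signal.
\end{rem}

\section{Oracle risk with several eigenbases}\label{sec.N}

Two bases suffice to match the better of $\risk_\ST$ and $\risk_\AV$. The difficulty comes back when a cluster and outliers are present together. We therefore consider
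\[
\rho(\M)=\sup_{(g,D)\ne0}\frac{\risk_\M(g\one^\top+D)}{\risk_\add(g,D)},
\]
and denote by $\rho_N$ the infimum of $\rho(\M)$ over the sets with $N$ eigenbases.

\begin{property}\label{prop.upper}
Let $m\ge0$ be an integer with $2^m\le p$, and let $N_m=\prod_{l=0}^{m-1}\binom{p}{2^l}$. Some set with $N_m$ eigenbases satisfies $\rho(\M)\le\lceil\log_2p\rceil-m+3$. For $m=0$, the Haar basis gives such a set.
\end{property}

\begin{property}\label{prop.lower}
Let $\M$ have $N$ eigenbases and $\rho(\M)<\infty$. For every integer $s\ge1$, the number $x=(s+1)\rho(\M)$ satisfies $N\,2^x(x/p)^s\ge1$.
\end{property}

\begin{proof}
Both properties are established in Appendix~\ref{app.N}.
\end{proof}

\begin{theorem}\label{thm.N}
For every $n$, every invertible $K$ and every $N\ge1$,
\[
\ell-2\log_2\ell-5\le\rho_N\le\ell+\log_2\ell+9 .
\]
\end{theorem}

\begin{proof}
For the lower bound we may assume $\ell\ge2$ and $\rho=\rho(\M)\le\ell$. Put $w=\log_2(2N)$ and $s=\lceil\ell w\rceil$. Then $x=(s+1)\rho\le3\ell^2w$, and $p/w=2^\ell-2\ge2^{\ell-1}$. Property~\ref{prop.lower} yields
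\[
\rho+1\ge\frac xs\ge\log_2\frac px-\frac{\log_2N}{s}\ge\ell-1-\log_2(3\ell^2)-\frac1\ell,
\]
which implies the claim.

For the upper bound, take the largest $m$ with $2^m\le p$ and $N_m\le N$, and put $y=\log_2p-m$. Property~\ref{prop.upper} gives $\rho_N\le y+4$, which suffices if $y<1$. Otherwise $N<N_{m+1}$, and $\binom pk\le(ep/k)^k$ gives
\[
\log_2N\le\sum_{l=0}^m2^l(y+m-l+\log_2e)\le2^{m+1}(y+3).
\]
Thus $w\le2^{m+1}(y+4)$, and $2^\ell\ge p/w$ implies $y\le\ell+1+\log_2(y+4)$. Since $\log_2(y+4)\le y/2+2$, we first get $y+4\le2\ell+10\le12\ell$, and then $y\le\ell+\log_2\ell+5$.
\end{proof}

\begin{rem}
With $N=2^{p-1}$ we have $\rho_N<12$, so multi-task ridge oracles do reach the benchmark up to a constant. Keeping the ratio bounded as $p$ grows requires exponentially many eigenbases. Polynomially many give $(1+o(1))\log_2p$ at best, which is what the Haar basis achieves alone.
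\end{rem}

\section{Precise analysis under polynomial decay}\label{sec.smooth}

The lower bounds above use signals of unbounded amplitude. We now exclude them by adopting the decay assumptions of \cite{Sol}:
\begin{equation}\label{HK}\tag{$\mathrm H_{\mathrm K}$}
\gamma_i=n\,i^{-2\beta}\quad(1\le i\le n),\qquad 2\le2\delta<4\beta+1,
\end{equation}
and, for a nonzero vector of constants $C=(C_0,\dots,C_p)\in\R_+^{p+1}$,
\begin{equation}\label{HC}\tag{$\mathrm H_{C}$}
g_i^2=C_0\,n\,i^{-2\delta},\qquad(d_i^j)^2=C_j\,n\,i^{-2\delta}\qquad(1\le i\le n,\ j\in[p]).
\end{equation}
The signs of the coefficients are arbitrary. From now on $q=1/(2\delta)$.

\begin{definition}
For fixed $p$, $N$, $\beta$, $\delta$ and $\sigma^2$, let
\[
\rho_{N,\delta}=\inf_{(\M_n)}\ \sup_{C}\ \limsup_{n\to\infty}\ \max_{(g,D)}\ \frac{\risk_{\M_n}(g\one^\top+D)}{\risk_\add(g,D)},
\]
where each $\M_n$ has $N$ eigenbases and the maximum is over the pairs that satisfy \eqref{HC}.
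\end{definition}

The bounds of \cite{Sol} on $r$ hold up to factors that depend on $\beta$ and $\delta$. To follow the dependence on $\delta$ we need an equivalent, which a standard Riemann sum argument provides.

\begin{property}\label{prop.asymp}
Under \eqref{HK}, there are numbers $\kappa_n>0$ with the following property. If $h_i^2=c_0ni^{-2\delta}$ for even $i$ and $h_i^2=c_1ni^{-2\delta}$ for odd $i$, then
\[
\frac{r(h)}{\kappa_n}\longrightarrow\Big(\frac{c_0+c_1}{2}\Big)^q\qquad(n\to\infty),
\]
uniformly over bounded sets of $(c_0,c_1)$.
\end{property}

\begin{proof}
See Appendix~\ref{app.asymp}.
\end{proof}

The key step is a stable form of the bound of Cheon and Shader that applies to each range of support sizes separately. In the Haar basis, a task belongs to about $\log_2\Gamma$ contrasts with support size between $t$ and $\Gamma t$. We show that a sparse approximation of an orthogonal matrix which nearly annihilates $\one$ cannot do much better, even if its small entries are not counted.

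\begin{property}\label{prop.window}
Let $a\ge16$, $t\ge1$, $\Gamma\ge1$ and $\eta\le(a\Gamma t)^{-6}$. Let $B$ be obtained from a $p\times p$ orthogonal matrix $U$ by setting some entries to zero. Suppose that $B$ has at most $ap$ nonzero entries, and that
\[
\|U-B\|_F^2\le\eta p,\qquad\|B\one\|^2\le\eta p .
\]
Consider the rows of $B$ whose number of nonzero entries lies in $(t,\Gamma t]$. Together they contain at least
\[
(1-4/a)\,p\,(\log_2\Gamma-16\log_2a)
\]
entries of absolute value at least $\Gamma^{-2}(\Gamma t)^{-1/2}$.
\end{property}

\begin{proof}
See Appendix~\ref{app.window}.
\end{proof}

\begin{rem}
The condition on $B\one$ does not follow from $\one$ being sparse in $U$. The reflection that exchanges $\one/\sqrt p$ and a coordinate vector is at Frobenius distance $2$ from the identity. We will obtain this condition by giving the same offset to all the outliers.
\end{rem}

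Choosing the set of outliers at random and summing over the ranges gives the next result. We put
\[
H(y)=\int_0^y2^{-qs}\,ds=\frac{2\delta}{\ln2}\big(1-2^{-y/(2\delta)}\big),
\]
and note that $H(y)\ge(y\wedge2\delta)/2$.

\begin{property}\label{prop.library}
There is a universal function $\omega$, tending to $0$ at infinity, such that the following holds for all $p\ge2$, $N\ge1$ and $\delta\ge1$. Given $N$ bases, there is a set $S\subset[p]$ for which each of them satisfies
\[
\sum_{k=1}^p\big(\alpha_k^2+\langle u_k,\one_S\rangle^2\big)^q\ge\big(1-\omega(\delta\wedge\ell)\big)\,H(\ell/42)\,\big(p^q+|S|\big).
\]
\end{property}

\begin{proof}
See Appendix~\ref{app.library}.
\end{proof}

We can now give our main result.

\begin{theorem}\label{thm.smooth}
Assume \eqref{HK}. There is an absolute constant $c>0$ such that, for all $p\ge2$ and $N\ge1$,
\[
c\,(\delta\wedge\ell)\le\rho_{N,\delta}\le\Big(\frac{2\delta}{\ln2}+3\Big)\wedge\big(\ell+\log_2\ell+9\big).
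\]
The Haar basis alone achieves the bound $2\delta/\ln2+3$. Moreover, if $\delta\to\infty$ and $\ell/\delta\to\infty$, then
\[
\rho_{N,\delta}=(1+o(1))\,\frac{2\delta}{\ln2},
\]
uniformly over the other parameters subject to \eqref{HK}.
\end{theorem}

\begin{proof}
The second upper bound comes from Theorem~\ref{thm.N}. For the first, fix a task $j$, and let $m_1<m_2<\cdots$ be the support sizes of the Haar contrasts that involve it. We have $m_1\ge2$ and $m_{l+1}\ge2m_l-1$, so $m_l>2^{l-1}$. If $j$ lies in the part $Z'$ of the $l$th of these splits, the squared entry of the contrast at $j$ is $|Z''|/(|Z'|m_l)\le2/m_l\le1\wedge2^{2-l}$. Counting also the constant vector,
\[
\sum_k|u_k(j)|^{2q}\le2+\frac1{1-2^{-q}}\le3+\frac{2\delta}{\ln2}.
\]
Under \eqref{HC}, the $i$th coefficient of $Fu_k$ is at most
\[
\sqrt n\,i^{-\delta}\Big(|\alpha_k|\sqrt{C_0}+\sum_{j}|u_k(j)|\sqrt{C_j}\Big)
\]
in absolute value. As $2q\le1$, the map $x\mapsto x^{2q}$ is subadditive. Property~\ref{prop.asymp} then gives, uniformly over the signs,
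\[
\frac{\risk_\Haar}{\kappa_n}\le(pC_0)^q+\Big(3+\frac{2\delta}{\ln2}\Big)\sum_{j=1}^pC_j^q+o(1),
\qquad
\frac{\risk_\add}{\kappa_n}\to(pC_0)^q+\sum_{j=1}^pC_j^q .
\]

For the lower bounds, given $S\subset[p]$, take
\[
g_i=\sqrt n\,i^{-\delta},\qquad d_i^j=(-1)^i\sqrt n\,i^{-\delta}\,\one_S(j).
\]
The coefficients of $Fu_k$ are $\sqrt n\,i^{-\delta}(\alpha_k+(-1)^i\langle u_k,\one_S\rangle)$. By Property~\ref{prop.asymp}, uniformly over $U$ and $S$,
\[
\frac{\risk_U(F)}{\kappa_n}\to\sum_k\big(\alpha_k^2+\langle u_k,\one_S\rangle^2\big)^q,
\qquad
\frac{\risk_\add(g,D)}{\kappa_n}\to p^q+|S| .
\]
Apply Property~\ref{prop.library} to the bases of each $\M_n$. One set $S$ occurs for infinitely many $n$, so
\[
\rho_{N,\delta}\ge\big(1-\omega(\delta\wedge\ell)\big)H(\ell/42).
\]
This proves the equivalent, and the bound $c(\delta\wedge\ell)$ when $\delta\wedge\ell$ exceeds an absolute constant. In the remaining cases, $S=\emptyset$ gives $\rho_{N,\delta}\ge1$, because $\sum_k|\alpha_k|^{2q}\ge(\sum_k\alpha_k^2)^q=p^q$.
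\end{proof}

\begin{rem}
The signals in this lower bound consist of two groups of identical tasks, of unequal sizes. In this respect they lie between the ``1 outlier'' and ``2 points'' settings of \cite{Sol}.
\end{rem}

\section{Comparison with the mean-variance and single-task oracles}\label{sec.comp}

In both explicit settings of \cite[Section~5]{Sol}, the coefficients have the form $f_i^j=\sqrt n\,i^{-\delta}y_j$, where $y\in\R^p$ takes two values. The following statement holds for any $y$.

\begin{cor}
Assume \eqref{HK}, and let $f_i^j=\sqrt n\,i^{-\delta}y_j$ for a fixed $y\ne0$. Then
\[
\limsup_{n\to\infty}\frac{\risk_\Haar(F)}{\risk_\ST(F)\wedge\risk_\AV(F)}\le\frac{p}{p-1}\Big(\frac{2\delta}{\ln2}+3\Big).
\]
\end{cor}

\begin{proof}
Both decompositions in \eqref{eq.bench} satisfy \eqref{HC} for suitable constants. Apply Theorem~\ref{thm.smooth} to each.
\end{proof}

At fixed $\delta$, the unbounded loss found in \cite{Sol} can therefore be removed within the jointly diagonalizable sets, without knowing which task is the outlier. The price is to use $p$ regularization parameters, as the single-task oracle does, instead of two. The remaining factor grows with the smoothness. Indeed, a coefficient $\varepsilon$ in a basis vector lets through a fraction $|\varepsilon|^{1/\delta}$ of the oracle risk of an offset, and this fraction approaches $1$ as $\delta$ grows.

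\section{Risk of a data-driven estimator}\label{sec.est}

We use the following case of \cite[Theorem~3.1]{BY}. In the Gaussian mean model with known $\sigma^2$, for any finite family of smoothers $K(K+n\lambda I_n)^{-1}$ with $\lambda\in[0,\infty]$, an aggregate has risk at most the smallest risk in the family plus $c_1\sigma^2$. The constant $c_1$ is absolute.

\begin{cor}
If $K$ is invertible and $\sigma^2$ is known, one estimator satisfies, for every $F=g\one^\top+D$,
\begin{align*}
\E\|\widehat F-F\|_F^2&\le\risk_\Haar(F)+(c_1+1)p\sigma^2\\
&\le(\lceil\log_2p\rceil+3)\,\risk_\add(g,D)+(c_1+1)p\sigma^2 .
\end{align*}
\end{cor}

\begin{proof}
Take the $n+1$ values of $\lambda$ for which $v(\lambda)/\sigma^2$ is an integer. Rounding $\lambda$ down to this grid does not increase the bias, and increases the variance by at most $\sigma^2$. Aggregate over the grid for each vector $Yu_k$, where $U$ is the Haar basis, and transform back. The second inequality is Property~\ref{prop.upper} with $m=0$.
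\end{proof}

\section{Conclusion}

The number of eigenbases of a set of regularization matrices limits how well its oracle can handle a cluster with outliers.
\begin{itemize}
\item With one eigenbasis, each doubling of the gain on identical tasks adds one to the smallest possible worst-case loss factor.
\item For arbitrary signals, the best ratio to the benchmark is $\ell$ to first order, so a bounded ratio needs exponentially many eigenbases.
\item Under polynomial decay and for large samples, the best ratio is of order $\delta\wedge\ell$. The Haar basis is optimal, constant included, when $1\ll\delta\ll\ell$.
\end{itemize}

We have not determined the leading constant of $\rho_{N,\delta}$ outside this last range. Our lower bounds concern ridge oracles, and do not apply to arbitrary nonlinear estimators. They also leave room for sets with few parameters and a continuum of eigenbases, such as the matrices with $M^{-1}=\tau_0\one\one^\top+\mathrm{Diag}(\tau_1,\dots,\tau_p)$. These are natural candidates in the search for a good set begun in \cite{Sol}.

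\begin{thebibliography}{99}
\bibitem{BY} P.~C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517, 2019.
\bibitem{BZ} P.~J. Brown and J.~V. Zidek. Adaptive multivariate ridge regression. \emph{Ann. Statist.}, 8:64--74, 1980.
\bibitem{CS} G.-S. Cheon and B.~L. Shader. Sparse orthogonal matrices and the Haar wavelet. \emph{Discrete Appl. Math.}, 101:63--76, 2000.
\bibitem{DW} Y. Duan and K. Wang. Adaptive and robust multi-task learning. \emph{Ann. Statist.}, 51:2015--2039, 2023.
\bibitem{Ess} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9:290--308, 1968.
\bibitem{EMP} T. Evgeniou, C.~A. Micchelli and M. Pontil. Learning multiple tasks with kernel methods. \emph{J. Mach. Learn. Res.}, 6:615--637, 2005.
\bibitem{EP} T. Evgeniou and M. Pontil. Regularized multi-task learning. In \emph{Proc. KDD}, 109--117, 2004.
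\bibitem{GS} M. Girardi and W. Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. \emph{J. Fourier Anal. Appl.}, 3:457--474, 1997.
\bibitem{HK} S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. arXiv:2006.15785, 2020.
\bibitem{Han} G. Hansel. Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables. \emph{C. R. Acad. Sci. Paris}, 258:6037--6040, 1964.
\bibitem{Kim} S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness, and safety. arXiv:2605.17126, 2026.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188, 1989.
\bibitem{Sol} M. Solnon. Comparison between multi-task and single-task oracle risks in kernel ridge regression. arXiv:1307.5286, 2013.
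\bibitem{SAB} M. Solnon, S. Arlot and F. Bach. Multi-task regression using minimal penalties. \emph{J. Mach. Learn. Res.}, 13:2773--2812, 2012.
\bibitem{TLA} Y. Tian, M. Li and M. Avella Medina. Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.
\end{thebibliography}

\appendix
\part*{Appendices}

\section{Proof of Property~\ref{prop.kraft}}\label{app.kraft}

Draw independent uniform signs $\zeta_1,\dots,\zeta_p$. Say that column $j$ is \emph{matched outside $T$} if $\zeta_ku_k(j)\ge0$ for all $k\notin T$. This has probability $2^{-\nu_j(T)}$. We will use that the columns of $U$ are orthonormal and that $\sum_k\alpha_ku_k(j)=1$ for every $j$.

For \eqref{eq.kraft1}, take $T=\emptyset$. If $i\ne j$ are matched, the products $u_k(i)u_k(j)$ are nonnegative and sum to zero. Matched columns therefore have disjoint supports. For a matched $j$, let $I_j=\{k:u_k(j)\ne0,\ \zeta_k\alpha_k>0\}$. Then
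\[
1\le\sum_{k\in I_j}|\alpha_k||u_k(j)|\le\Big(\sum_{k\in I_j}\alpha_k^2\Big)^{1/2},
\]
so $\sum_{k\in I_j}(1\wedge\alpha_k^2)\ge1$. The number of matched columns is thus at most $\sum_{k:\,\zeta_k\alpha_k>0}(1\wedge\alpha_k^2)$. Taking expectations gives \eqref{eq.kraft1}.

For \eqref{eq.kraft2}, let $x_j=(u_k(j))_{k\in T}$ and $\alpha=(\alpha_k)_{k\in T}$, so that $\langle x_j,\alpha\rangle=1$. If $i\ne j$ are matched outside $T$, then $\langle x_i,x_j\rangle\le0$. A classical argument shows that these vectors are linearly independent. If $\sum_jc_jx_j=0$, put
\[
z=\sum_{c_j>0}c_jx_j=\sum_{c_j<0}|c_j|x_j .
\]
The inner product of the two expressions is nonpositive, so $z=0$. Taking the inner product of each expression with $\alpha$ shows that all the $c_j$ vanish. Hence at most $|T|$ columns are matched, and we take expectations again. \qed

\section{Proofs of Properties~\ref{prop.upper} and~\ref{prop.lower}}\label{app.N}

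\subsection{Construction of the bases}

Let $\lambda_0$ attain $r(\sqrt p\,g)$ and let $\lambda_j$ attain $r(d^j)$. Rank the tasks so that their variances $v(\lambda_j)$ are $v_{(1)}\ge\dots\ge v_{(p)}$, and let $V$ be the sum of these $p$ numbers. For $0\le l\le m$, let $Z_l$ be the set of tasks of rank at least $2^l$, and let $W_l$ be the space of vectors with support in $Z_l$ and sum zero. We form a basis from:
\begin{itemize}
\item the vector $u_1=\one/\sqrt p$;
\item for each $l<m$, an orthonormal basis of $W_l\cap W_{l+1}^\perp$, which has dimension $2^l$, fixed in advance for each pair $(Z_l,Z_{l+1})$;
\item the Haar contrasts of $Z_m$.
\end{itemize}
This basis depends only on the sets $Z_l\setminus Z_{l+1}$ for $l<m$. At most $N_m$ bases occur, and we let $\M$ be the union of the corresponding sets $\M(U)$.

Put $\mu_1=\min(\lambda_0,\dots,\lambda_p)$ and $\mu_k=\min\{\lambda_j:u_k(j)\ne0\}$ for $k\ge2$. We have $Fu_1=\sqrt p\,g+Du_1$, and $Fu_k=Du_k$ for $k\ge2$. By Lemma~\ref{lem.bias}, the total bias is at most
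\[
2b(\sqrt p\,g,\lambda_0)+2\sum_jb(d^j,\lambda_j).
\]
The variance for $u_1$ is at most $v(\lambda_0)+V$. The vectors of the second kind and the contrasts of level less than $m$ contribute at most
\[
\sum_{l=0}^m2^lv_{(2^l)}\le2V .
\]
Each of the at most $\lceil\log_2p\rceil-m$ remaining levels contributes at most $V$, since its supports are disjoint. Adding these bounds proves Property~\ref{prop.upper}. \qed

\subsection{A random set of outliers}

Let $j_1,\dots,j_s$ be independent and uniform on $[p]$. For a given basis, put
\[
T_0=\{k:\alpha_k\ne0\},\qquad T_i=T_{i-1}\cup\{k:u_k(j_i)\ne0\}.
\]
Let $Z_i=2^{-|T_i|}$ if $|T_i|\le x$, and $Z_i=0$ otherwise. By \eqref{eq.kraft2},
\[
\E[Z_i\mid j_1,\dots,j_{i-1}]\le Z_{i-1}\,\frac1p\sum_j2^{-\nu_j(T_{i-1})}\le Z_{i-1}\,\frac xp .
\]
Hence $\PP(|T_s|\le x)\le2^x\,\E Z_s\le2^x(x/p)^s$.

It remains to show that, for every outcome, one of the $N$ bases has $|T_s|\le x$. Let $S=\{j_1,\dots,j_s\}$. By avoiding finitely many hyperplanes, we can choose coefficients such that $y=c_0\one+\sum_{j\in S}c_j\one_{\{j\}}$ satisfies $\langle u_k,y\rangle\ne0$ for each of the bases and each $k$ in its set $T_s$. Fix $h\ne0$, and take $g=tc_0h$, $d^j=tc_jh$ for $j\in S$, and $d^j=0$ otherwise. By \eqref{eq.r}, $\risk_\add\le(s+1)n\sigma^2$, while $\risk_U\to|T_s|\,n\sigma^2$ as $t\to\infty$ for each basis. The smallest $|T_s|$ is therefore at most $(s+1)\rho(\M)=x$. A union bound proves Property~\ref{prop.lower}. \qed

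\section{Proof of Property~\ref{prop.asymp}}\label{app.asymp}

Put $\varphi(t)=t^{2\beta}/(1+t^{2\beta})$, $a_n=\sigma^2(n/\sigma^2)^q$ and $\bar c=(c_0+c_1)/2$. For $y>0$, let $x=y(n/\sigma^2)^q$ and $\lambda=x^{-2\beta}$. Then
\begin{align*}
\frac{b(h,\lambda)}{a_n}&=\frac{y^{1-2\delta}}{x}\sum_{i=1}^nc_{i\bmod2}\,(i/x)^{-2\delta}\varphi(i/x)^2,\\
\frac{v(\lambda)}{a_n}&=\frac yx\sum_{i=1}^n\big(1-\varphi(i/x)\big)^2 .
\end{align*}
Under \eqref{HK}, the functions $t^{-2\delta}\varphi(t)^2$ and $(1-\varphi(t))^2$ are piecewise monotone and have finite integrals $J_1$ and $J_2$ on $(0,\infty)$. Since $x\to\infty$ and $n/x\to\infty$, the two expressions converge to $\bar cJ_1y^{1-2\delta}$ and $J_2y$.

Both expressions are monotone in $y$. The convergence is therefore locally uniform and, if $\bar c>0$, the minimizers of their sum eventually stay in a compact subset of $(0,\infty)$. Thus
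\[
\frac{r(h)}{a_n}\to\min_{y>0}\{\bar cJ_1y^{1-2\delta}+J_2y\}=\kappa\,\bar c^{\,q},
\]
where $\kappa>0$ depends only on $\beta$ and $\delta$. If $\bar c=0$, then $r(h)=0$. We set $\kappa_n=\kappa a_n$. The convergence is uniform on bounded sets because $r(h)$ is nondecreasing in $c_0$ and $c_1$ and the limit is continuous. \qed

\section{Proof of Property~\ref{prop.window}}\label{app.window}

Write $t'=\Gamma t$ and $\tau=\Gamma^{-2}t'^{-1/2}$, and let $s_k$ be the number of nonzero entries in row $k$ of $B$. Call the row \emph{short} if $s_k\le t$, \emph{middle} if $t<s_k\le t'$, and \emph{long} otherwise. An entry of a middle row is \emph{large} if its absolute value is at least $\tau$. We will bound the size of a set of columns on which the large entries of each row agree in sign, and then draw the signs at random.

\subsection{A projector that is almost sparse}

Let $U'$ and $B'$ be $U$ and $B$ with the long rows replaced by zero. Put
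\[
Q=I_p-U'^\top U',\qquad G=I_p-B'^\top B',\qquad E=Q-G .
\]
The matrix $Q$ is an orthogonal projector. Its rank is the number of long rows, which is at most $ap/t'$. By the Cauchy--Schwarz inequality,
\[
\|B'y\|^2\le t'\sum_{k,j}B_{kj}'^2y_j^2\le t'\|y\|^2\qquad(y\in\R^p).
\]
Since $E=B'^\top(B'-U')+(B'-U')^\top U'$, we get
\[
\|E\|_F^2\le4t'\eta p,\qquad\|G\one-\one\|^2\le t'\eta p .
\]

Denote by $Q_j$, $G_j$ and $E_j$ the $j$th columns of these matrices. Call $j$ \emph{good} if column $j$ of $B$ has at most $a^2$ nonzero entries and
\[
Q_{jj}\le a^2/t',\qquad\|E_j\|^2\le4at'\eta,\qquad(G\one)_j\ge1/2 .
\]
By Markov's inequality, each of these four conditions fails for at most $p/a$ indices. At least $(1-4/a)p\ge p/2$ indices are therefore good.

For a good $j$, the vector $G_j$ has at most $a^2t'$ nonzero entries, and their sum is at least $1/2$. Using $\eta\le(at')^{-6}$,
\begin{equation}\label{eq.diag}
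\sqrt{Q_{jj}}=\|Q_j\|\ge\frac1{2a\sqrt{t'}}-2\sqrt{at'\eta}\ge\frac1{4a\sqrt{t'}} .
\end{equation}

\subsection{Sets of columns with compatible signs}

Let $S$ be a set of good indices such that no middle row has two large entries of opposite signs in the columns of $S$. We claim that
\begin{equation}\label{eq.claim}
|S|\le\frac{a^{16}p}{2\Gamma}.
\end{equation}
We may assume $|S|\ge p/\Gamma$. Let $\Omega_{ij}$ be the number of rows of $B'$ that are nonzero at both $i$ and $j$, and let
\[
\mathcal P=\{(i,j)\in S^2:\ i=j\text{ or }\Omega_{ij}\ge1\}.
\]
Then $|\mathcal P|\le a^2t'p$. On $S^2$ we have $\Omega_{ij}\le a^2$ and $|Q_{ij}|\le\sqrt{Q_{ii}Q_{jj}}\le a^2/t'$.

We first bound the sum of the positive parts $Q_{ij}^+$ over $\mathcal P$. At most $a^2t|S|$ pairs are diagonal or share a short row, and they contribute at most $a^4|S|/\Gamma$. For the other pairs we use $Q_{ij}^+\le|E_{ij}|+G_{ij}^+$. Since $\Gamma\le t'$,
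\[
\sum_{\mathcal P}|E_{ij}|\le|\mathcal P|^{1/2}\|E\|_F\le2at'\sqrt\eta\,p\le\frac{2ap}{\Gamma^2}.
\]
For these other pairs, $G_{ij}$ is the sum of $-B_{ki}B_{kj}$ over the middle rows. A term can be positive only if one of its two entries is not large. A middle row has $\ell_1$ norm at most $\sqrt{t'}$, so the $G_{ij}^+$ add up to at most
\[
\sum_k2\tau s_k\sqrt{t'}\le\frac{2ap}{\Gamma^2}.
\]
Using $p\le\Gamma|S|$, we conclude that $\sum_{\mathcal P}Q_{ij}^+\le2a^4|S|/\Gamma$.

Next we bound the negative parts. If $S_k$ is the intersection of $S$ with the support of row $k$ of $B'$, then
\[
\sum_{i,j\in S}\Omega_{ij}Q_{ij}=\sum_k\one_{S_k}^\top Q\,\one_{S_k}\ge0 .
\]
The diagonal of $Q$ is nonnegative and $\Omega_{ij}\ge1$ on the rest of $\mathcal P$. Hence $\sum_{\mathcal P}Q_{ij}^-\le a^2\sum_{\mathcal P}Q_{ij}^+$, and $\sum_{\mathcal P}|Q_{ij}|\le4a^6|S|/\Gamma$.

On $S^2\setminus\mathcal P$ we have $Q_{ij}=E_{ij}$. The principal submatrix $Q_S$ therefore satisfies
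\[
\|Q_S\|_F^2\le\frac{a^2}{t'}\cdot\frac{4a^6|S|}{\Gamma}+4t'\eta p\le\frac{5a^8|S|}{\Gamma t'} .
\]
Its rank is at most $ap/t'$. With \eqref{eq.diag}, this gives
\[
\Big(\frac{|S|}{16a^2t'}\Big)^2\le(\tr Q_S)^2\le\frac{ap}{t'}\cdot\frac{5a^8|S|}{\Gamma t'} .
\]
Thus $|S|\le1280\,a^{13}p/\Gamma$, which implies \eqref{eq.claim} because $a\ge16$.

\subsection{End of the proof}

Let $c_j$ be the number of large entries in column $j$. Give each middle row an independent uniform sign, and let $S$ be the set of good columns all of whose large entries have the sign of their row. Inequality \eqref{eq.claim} applies to every outcome, so
\[
\sum_{j\text{ good}}2^{-c_j}=\E|S|\le\frac{a^{16}p}{2\Gamma}.
\]
There are at least $p/2$ good columns. By Jensen's inequality, the average of $c_j$ over them is at least $\log_2\Gamma-16\log_2a$. If this number is positive, we multiply it by $(1-4/a)p$. Otherwise there is nothing to prove. \qed

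\section{Proof of Property~\ref{prop.library}}\label{app.library}

For $\theta\in(0,1/2]$, let $S$ contain each task independently with probability $\theta$, and define
\[
\chi(x)=|x|^{2q}\wedge\theta^{2q-2}x^2 .
\]
We have $\chi(x)=|x|^{2q}$ for $|x|\ge\theta$, and $\chi(x)\ge\theta^{2q}(1\wedge x^2/\theta^2)$ for all $x$. The function $\sqrt\chi$ is $\theta^{-1}$-Lipschitz.

\subsection{Study of one basis vector}

The first bound of the next lemma follows the characteristic function method of Esseen \cite{Ess}.

\begin{lemma}\label{lem.row}
Let $u\in\R^p$, $x=\langle u,\one_S\rangle$ and $J=\{j:|u(j)|>\theta\}$. If $\pi=\E[1\wedge x^2/\theta^2]$ is at most $1/64$, then
\begin{gather}
\theta|J|+\frac1\theta\sum_{j\notin J}u(j)^2\le16\pi,
\qquad
\Big(\sum_{j\notin J}u(j)\Big)^2\le35\pi,\label{eq.row1}\\
\E\chi(x)\ge(1-18\pi)\,4^{-q}\,\theta\sum_{j:\,|u(j)|\ge2\theta}|u(j)|^{2q}.\label{eq.row2}
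\end{gather}
\end{lemma}

\begin{proof}
Put $w_j=u(j)/\theta$, and let $\phi$ be the characteristic function of $x/\theta$. For $s\in[0,2]$ we have $1-\cos(sx/\theta)\le2(1\wedge x^2/\theta^2)$, so $|\phi(s)|\ge1-2\pi\ge e^{-4\pi}$. On the other hand,
\[
|\phi(s)|^2=\prod_j\big(1-2\theta(1-\theta)(1-\cos sw_j)\big)\le\exp\Big(-\theta\sum_j(1-\cos sw_j)\Big).
\]
Hence $\theta\sum_j(1-\cos sw_j)\le8\pi$. Average over $s\in[0,2]$ and use $1-\sin(2w)/(2w)\ge(1\wedge w^2)/2$. This gives $\theta\sum_j(1\wedge w_j^2)\le16\pi$, which is the first bound.

In particular $\PP(S\cap J=\emptyset)\ge1-\theta|J|\ge3/4$. The variable $Z=\sum_{j\in S\setminus J}w_j$ is independent of $S\cap J$, so $\E[1\wedge Z^2]\le4\pi/3$. Its mean is $\sum_{j\notin J}u(j)$ and its variance is at most $16\pi$. Therefore
\[
1\wedge(\E Z)^2\le2\,\E[1\wedge Z^2]+2\operatorname{Var}Z\le35\pi<1,
\]
which is the second bound.

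Finally, for $|u(j)|\ge2\theta$, consider the event $\{S\cap J=\{j\},\ |Z|\le1\}$. These events are disjoint, and each has probability at least $\theta(1-16\pi)(1-4\pi/3)\ge\theta(1-18\pi)$. On the $j$th of them, $|x|\ge|u(j)|/2\ge\theta$. This proves \eqref{eq.row2}.
\end{proof}

\subsection{Reduction to a single basis}

Put $\Lambda=\delta\wedge\ell$. We may assume that $\Lambda$ exceeds a large absolute constant, by setting $\omega=1$ below it. Here $o(1)$ denotes a quantity that tends to zero as $\Lambda\to\infty$, uniformly in everything else. Choose
\[
z=\frac\ell6\wedge\delta\log_2\delta,\qquad\theta=2^{-z}.
\]
Then $z\ge\Lambda/6$. Considering the cases $\delta\le\ell$ and $\delta>\ell$ shows that $\theta^{-2q}=2^{z/\delta}\le\Lambda$. Since $2^\Lambda\le2^\ell\le2p$, we also have $p\to\infty$ and $\theta p\ge p^{2/3}$.

Write $x_k=\langle u_k,\one_S\rangle$. Let $\rho$ be the maximum over all subsets $S$ of the minimum over the $N$ bases of
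\[
\frac{\sum_k(\alpha_k^2+x_k^2)^q}{p^q+|S|}.
\]
Either $z/7=\ell/42$, or $H(z/7)=(1-\delta^{-1/14})\,2\delta/\ln2$. It is therefore enough to prove
\begin{equation}\label{eq.goal}
\rho\ge(1-o(1))\,H(z/7).
\end{equation}
We have $\Lambda/84\le H(z/7)\le3\Lambda$, so we may assume $\rho\le3\Lambda$.

By Chebyshev's inequality, $|S|\le\theta p+\sqrt{2\theta p}$ with probability at least $1/2$. Also $p^q\le\sqrt p=o(\theta p)$. Hence there are one basis $U$ and a collection $\mathcal A$ of subsets, with $\PP(S\in\mathcal A)\ge1/(2N)$, such that
\begin{equation}\label{eq.A}
\sum_k(\alpha_k^2+x_k^2)^q\le(1+o(1))\,\rho\,\theta p\qquad\text{for all }S\in\mathcal A .
\end{equation}

Let $\Delta$ be the Hamming distance from $S$ to $\mathcal A$. The bounded differences inequality \cite{McD} gives $\PP(\Delta\le\E\Delta-y)\le e^{-2y^2/p}$ for $y\ge0$. Taking $y=\E\Delta$, and using $\ln(2N)\le p/(2^\ell-2)\le2p\,2^{-\ell}$, we get
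\[
\E\Delta\le\sqrt{p\ln(2N)/2}\le p\,2^{-\ell/2}\le\theta^3p .
\]
Put $\Psi(S)=\sum_k\chi(x_k)$. As $U$ is an isometry,
\[
\sqrt{\Psi(S)}\le\sqrt{\Psi(S')}+\theta^{-1}\|\one_S-\one_{S'}\|
\]
for every $S'$. Take $S'\in\mathcal A$ nearest to $S$, and apply \eqref{eq.A} and Minkowski's inequality. The number $\rho'=\E\Psi(S)/(\theta p)$ then satisfies
\begin{equation}\label{eq.rho}
\sqrt{\rho'}\le(1+o(1))\sqrt\rho+1 .
\end{equation}
In particular $\rho'\le4\Lambda$.

\subsection{Construction of a sparse matrix}

Let $\pi_k=\E[1\wedge x_k^2/\theta^2]$. The lower bound on $\chi$ and \eqref{eq.A} give
\[
\sum_k\pi_k\le\theta^{-2q}\rho'\theta p\le4\Lambda^2\theta p,
\qquad
\sum_k(1\wedge\alpha_k^2)\le4\Lambda\theta p .
\]
The set $T=\{k:\pi_k>1/\Lambda\text{ or }|\alpha_k|>1\}$ thus has at most $5\Lambda^3\theta p$ elements. Let $B$ be obtained from $U$ by setting to zero the rows in $T$ and all entries of absolute value at most $\theta$. Lemma~\ref{lem.row} applies to the rows outside $T$. By \eqref{eq.row1}, $B$ has at most $64\Lambda^2p$ nonzero entries, and
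\begin{align*}
\|U-B\|_F^2&\le|T|+16\theta\sum_k\pi_k\le\Lambda^4\theta p,\\
\|B\one\|^2&\le2\sum_{k\notin T}\alpha_k^2+70\sum_k\pi_k\le\Lambda^4\theta p .
\end{align*}
By \eqref{eq.row2} and $q\le1/(2\Lambda)$,
\begin{equation}\label{eq.mass}
\rho'\ge\frac{1-o(1)}{p}\sum_{k,j:\,|B_{kj}|\ge2\theta}|B_{kj}|^{2q}.
\end{equation}

\subsection{Summation over the support sizes}

Put $w=\sqrt\Lambda$ and $m^\star=\lfloor z/(7w)\rfloor$. For $1\le m\le m^\star$, we apply Property~\ref{prop.window} with
\[
a=\Lambda^3,\qquad\eta=\Lambda^4\theta,\qquad\Gamma=2^w,\qquad t=2^{(m-1)w}.
\]
The condition on $\eta$ holds because $\Gamma t\le2^{z/7}$ and $2^{z/7}\ge\Lambda^{22}$. We obtain at least
\[
(1-4\Lambda^{-3})\,p\,(w-48\log_2\Lambda)=(1-o(1))\,pw
\]
entries of absolute value at least $2^{-(m+4)w/2}$, and this threshold exceeds $2\theta$. Different values of $m$ involve different rows. Since $qw=o(1)$, inequality \eqref{eq.mass} gives
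\[
\rho'\ge(1-o(1))\sum_{m=1}^{m^\star}w\,2^{-qmw}\ge(1-o(1))\int_w^{z/7}2^{-qs}\,ds\ge(1-o(1))\big(H(z/7)-w\big).
\]
As $H(z/7)\ge\Lambda/84$, both $w$ and the additive constant in \eqref{eq.rho} are negligible. This proves \eqref{eq.goal}, and hence Property~\ref{prop.library}. \qed

\end{document}
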